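# Adaptive Compressed Sensing of Stable Sparse Expansions in Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling is known to reduce the cost of near-best $k$-term approximation from order $k\log(M/k)$ linear samples to $O(k\log\log M)$ when the $M$ atoms form an orthonormal basis. Image models, however, use redundant and highly coherent dictionaries. We prove that for every finite dictionary $D$ and every $\kappa\ge2$, $O(k\log\kappa+k\log\log M)$ adaptive samples suffice to compete with all sets of $k$ atoms whose smallest singular value is at least $\|D\|/\kappa$. For each signal, with probability at least $2/3$, the error is within an absolute constant of the best error from such a set. No incoherence is assumed, and the bound does not depend on the dynamic range of the signal. In particular, a near-best $k$-term approximation in the best wavelet packet or local cosine basis of an $N$-pixel image can be acquired with $O(k\log\log N)$ samples. The term $k\log\kappa$ is necessary in the worst case, even for unions of two orthonormal bases. Our samples are exact values of arbitrary linear functionals. The algorithms are randomized and are not computationally efficient.

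**Key words.** compressed sensing, adaptive sampling, redundant dictionaries, nonlinear approximation, best basis

**AMS subject classifications.** 41A46, 68W20, 94A12, 94A20

## 1. Introduction

In compressed sensing, a signal $f\in\mathbb R^N$ is observed through *samples* $\langle\phi_1,f\rangle,\dots,\langle\phi_n,f\rangle$, with $n\ll N$. The process is *adaptive* if each $\phi_t$ may depend on the earlier answers. The aim is to approximate $f$ nearly as well as one could with full knowledge of $f$ and $k$ atoms from a dictionary $D=(d_1,\dots,d_M)$.

Averbuch, Dekel, and Deutsch [3] proposed adaptive acquisition of images with a number of samples proportional to $k$. They proved a sampling bound for Haar coefficients of two-valued cartoons. For textured images they combined wavelets with local cosines, and they suggested that other images would call for other collections of systems. Their evidence for the combined dictionary was experimental. This raises a general question: how many adaptive samples does $k$-term approximation from a redundant dictionary require?

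Without adaptivity, $O(k\log(eM/k))$ Gaussian samples suffice for any dictionary, by exhaustive least squares. Efficient decoders, under further assumptions, are given in [5], [19]. Order $k\log(M/k)$ nonadaptive samples are necessary already for one orthonormal basis [7], [17].

For an orthonormal basis, Indyk, Price, and Woodruff [9] showed that $O(k\log\log M)$ adaptive samples suffice, and order $\log\log M$ is necessary for $k=1$ [18]. Later work treated the accuracy, the number of rounds, and other norms [10], [13], [14], [16]. The hierarchical schemes of [20], [21] also work in a basis. Sampling with measurement noise and an energy constraint is a different problem [2].

Three difficulties arise when the basis is replaced by a dictionary.

1. *Interference.* Adaptive methods isolate a coefficient by hashing. In a dictionary, an inner product with one atom also responds to all atoms correlated with it.
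2. *Cancellation.* The relevant atoms may carry only a small fraction of the energy of $D^Tf$. Applying a basis algorithm to $D^Tf$ therefore costs a power of the condition number. For wavelet packets this loss cancels the whole gain from adaptivity.
3. *Nonuniqueness.* Many sets of atoms can approximate $f$ equally well at one accuracy and differ at the next. Atoms cannot simply be found and removed, and restarting at each accuracy makes the cost depend on the dynamic range.

To describe our results, call a set $S$ of atoms *$\kappa$-stable* if
$$\|Dc\|\ge\kappa^{-1}\|D\|\,\|c\|\quad\text{for all $c$ supported on }S.$$
Norms are Euclidean and $\|D\|$ is the operator norm. Let $P_S$ be the orthogonal projection onto $V_S=\operatorname{span}\{d_i:i\in S\}$, and put
$$\sigma_{k,\kappa}(f)=\min\{\|f-P_Sf\|:\ |S|\le k,\ S\text{ is $\kappa$-stable}\}.$$
We prove the following for exact samples and randomized algorithms. The upper bounds hold for each signal with probability at least $2/3$.

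1. *Instance optimality in every dictionary* (Theorem 5.1). For $\kappa\ge2$, with
$$n\le Ck(\log\kappa+\log\log M)\tag{1.1}$$
adaptive samples one obtains a $k$-term approximation of error at most $C\sigma_{k,\kappa}(f)$. Only the competing set has to be stable. The dictionary itself may contain repeated atoms and short linear dependencies.
2. *Best basis acquisition* (Corollary 5.4). For wavelet packet and local cosine libraries, $O(k\log\log N)$ samples give the best-basis $k$-term error up to a constant. Nonadaptive sampling needs order $k\log(N/k)$, even when the basis is known.
3. *Expansions without stability* (Corollaries 4.5 and 4.6). A bound on the coefficients can replace stability. For example, if $f=Dc$ with $\|c\|_p\le1$ and $0<p<2$, then $O_p(k\log\log M)$ samples give error $O(\|D\|k^{1/2-1/p})$.
4. *A lower bound* (Theorem 6.1). For $k\ge2$, large $\kappa$, and $N\ge k\kappa^3$, some union of two orthonormal bases requires order $k\log\kappa$ samples. In this range, (1.1) has the optimal worst-case order whenever $\kappa\ge\log M$.

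Several ingredients have earlier sources. We use the procedure of [9], in the form given in [13], to locate a dominant entry of a vector. Thinning the candidates beforehand with a few nonadaptive samples is known for bases [14], [16]. Kelner, Koehler, Meka, and Rohatgi [11] handle cancellation in sparse regression by enlarging the dictionary with combinations of atoms. Their setting has random samples, and our clusters are an enlargement of a related kind. Describing a large set through a small subset goes back to Kleitman and Winston [12], and our way of choosing that subset resembles Maurey's empirical method. The greedy steps are a form of matching pursuit [15]. Lemma 5.2 uses a randomized pursuit, as in [8], to count competing approximations, a type of question studied in [1].

Section 2 collects the sampling tools. Section 3 shows that a bounded sparse expansion consists of a part with a short description and small, nearly orthogonal clusters. Section 4 turns this into an algorithm for signals of bounded dynamic range, and section 5 removes that restriction. The lower bound is proved in section 6.

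## 2. Sampling tools

Throughout, $M\ge4$ and logarithms are to base 2. The letters $C,c_0$ denote positive absolute constants that may change from line to line. In sections 3–5 we scale $D$ so that $\|D\|=1$, except where $\|D\|$ is displayed. Thus
$$\sum_i\langle d_i,v\rangle^2\le\|v\|^2\qquad(v\in\mathbb R^N).\tag{2.1}$$

**2.1. Gaussian sketches.** A *Gaussian sketch* is an $m\times N$ matrix $A$ with independent $\mathcal N(0,1/m)$ entries. Computing $Af$ takes $m$ samples. We call $A$ *accurate* on a set of vectors if
$$|\langle Ax,Ay\rangle-\langle x,y\rangle|\le\|x\|\|y\|/100$$
for all $x,y$ in their span. We use two standard facts.

- On a fixed subspace of dimension $d\ge1$, $A$ is accurate with probability at least $1-e^{-c_0m}$, provided $m\ge Cd$ [22].
- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ [4].

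**2.2. Locating a large entry.**

**Lemma 2.1** ([9]; [13, Lemma 2.9]). *For every $\alpha\in(0,1)$ there is a randomized procedure that takes at most $C\log\log(n+4)$ adaptive samples of $z\in\mathbb R^n$ and has the following property. If $z_j\neq0$ and the other entries have Euclidean norm at most $\alpha^{3/2}|z_j|/3000$, it returns $j$ with probability at least $1-\alpha$.*

We need a version in which no single entry dominates.

**Lemma 2.2.** *Let $Q\ge512$ be a power of two, $k\ge1$, and $b>0$. Suppose that $z\in\mathbb R^n$ satisfies*
$$\sum_u\min(1,z_u^2/b^2)\le kQ,\qquad \#\{u:|z_u|\ge bQ^{15}\}\ge k/Q.$$
*Then $C(\log Q+\log\log(n+4))$ adaptive samples find an index with $|z_u|\ge b$ with probability at least $1-5/Q$.*

*Proof.* Keep each index independently with probability $\min(1,Q^2/k)$. Except with probability $e^{-Q}$, an entry of modulus at least $bQ^{15}$ is kept. By Markov's inequality, except with probability $1/Q$, the displayed sum over the kept indices is at most $Q^4$. In that case at most $Q^4$ kept entries are *large*, meaning of modulus at least $b$, and the other kept entries have norm at most $bQ^2$.

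Assign the kept indices at random to the $Q^9$ leaves of a complete binary tree. Except with probability $1/Q$, no two large entries share a leaf. Now descend from the root. For each child of the current node, sample a fresh standard Gaussian combination of the entries below it, and move to the child with the larger absolute answer.

A child carrying a fraction $p$ of the squared norm is chosen with probability $(2/\pi)\arcsin\sqrt p\le\sqrt p$. Multiplying along a path shows that a leaf of norm $y$ is reached with probability at most $y/(bQ^{15})$. Hence, except with probability $1/Q$, the final leaf has norm at least $bQ^5$. It then has one entry of modulus at least $bQ^5/2$, and its other entries have norm at most $bQ^2$. Apply Lemma 2.1 to this leaf with $\alpha=1/Q$. ∎

## 3. The cluster structure of sparse expansions

Fix an integer $k\ge1$ and a power of two
$$R\ge\max(R_0,\log M),\tag{3.1}$$
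where $R_0$ is a large absolute constant. A *lattice vector* is a vector $c\in k^{-1/2}\mathbb Z^M$ with at most $k$ nonzero entries and $\|c\|\le R$. It satisfies $\|c\|_1\le R\sqrt k$. At most $2^k\binom{Rk+k}{k}\le R^{2k}$ lattice vectors have a given support.

Join distinct indices $i,j$ by an edge when $|\langle d_i,d_j\rangle|\ge R^{-13}$. By (2.1), all degrees of this graph are at most $R^{26}$.

A *cluster* is a nonzero lattice vector $u$ with $\|u\|_\infty\le R^2/\sqrt k$ whose support is connected and has size $|u|\le R$. Thus
$$\|Du\|^2\le|u|R^4/k\le R^5/k.\tag{3.2}$$
For a family of clusters $(u_j)$ and a set $I$ of its indices, write
$$h_I=\sum_{j\in I}Du_j,\qquad E_j=\|Du_j\|^2,\qquad E(I)=\sum_{j\in I}E_j.$$
The family is *admissible* if the supports are disjoint, $\sum_ju_j$ is a lattice vector, and
$$|\langle h_I,h_{I'}\rangle|\le1\quad\text{whenever }I\cap I'=\emptyset.\tag{3.3}$$
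Subfamilies of admissible families are admissible. Averaging (3.3) over all splittings of $I$ into two parts gives
$$\big|\|h_I\|^2-E(I)\big|\le4.\tag{3.4}$$

**Theorem 3.1.** *There is a set $\mathcal V\ni0$ of at most $R^{Ck}$ vectors of norm at most $R$, depending only on $D,k,R$, such that every lattice vector $c$ has a decomposition*
$$Dc=v+\sum_jDu_j$$
*with $v\in\mathcal V$ and $(u_j)$ admissible.*

*Remark.* Describing an arbitrary support takes about $k\log(M/k)$ bits, whereas $v$ takes $O(k\log R)$. Splitting the support into connected components does not by itself give (3.3), since many weak correlations can add up. The proof shows that the atoms affected in this way have a short description.

We begin with a counting lemma. For $\ell=1,2,4,\dots,R$, let $\mathcal U_\ell$ be the set of clusters with $\ell/2<|u|\le\ell$. We call $\ell$ the *class* of these clusters.

**Lemma 3.2.** (a) *Given a set $F$ of indices, at most $\big(e(|F|/t+R^{26})\big)^t$ sets of size at most $t$ have all their connected components meeting $F$.*

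(b) *We have $|\mathcal U_\ell|\le MR^{29\ell}$, and*
$$\sum_{u\in\mathcal U_\ell}\langle Du,v\rangle^2\le\frac{R^{34\ell}}k\|v\|^2\qquad(v\in\mathbb R^N).\tag{3.5}$$

*Proof.* Explore such a set by testing the elements of $F$, and then the neighbors of the members found, in a fixed order. There are at most $|F|+tR^{26}$ tests. The set is determined by the positions of the at most $t$ positive answers, which gives (a).

By (a), each index lies in the support of at most $(e(1+R^{26}))^\ell(2R^2+1)^\ell\le R^{29\ell}$ members of $\mathcal U_\ell$. Moreover,
$$\langle Du,v\rangle^2\le\frac{R^5}{k}\sum_{i\in\operatorname{supp}u}\langle d_i,v\rangle^2.$$
Sum over $u$ and use (2.1). ∎

*Proof of Theorem 3.1.* We remove three sets from the support of $c$, each having at most $R^{Ck}$ possible values. Note that by (3.1) there are at most $(M+1)^{k/R}\le4^k$ sets of at most $k/R$ indices.

*Large coefficients.* Let $S_1=\{i:|c_i|>R^2/\sqrt k\}$. Then $|S_1|\le k/R^2$. Put $Z=\operatorname{supp}c\setminus S_1$.

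*Accumulated weak correlations.* Suppose that disjoint sets $X,Y\subset Z$ have no edge between them and that $|\langle Dc_X,Dc_Y\rangle|>1$. Put $\mu_j=\langle Dc_X,d_j\rangle$, so that $\sum_j\mu_j^2\le R^2$, and let
$$Y'=\{j\in Y:|\mu_j|\ge1/(2R\sqrt k)\}.$$
The indices in $Y\setminus Y'$ contribute at most $1/2$ to $\sum_{j\in Y}|c_j\mu_j|$. Hence $1/2\le(R^2/\sqrt k)\,|Y'|^{1/2}R$, that is, $|Y'|\ge k/(4R^6)$.

Form $X'$ by keeping each element of $X$ independently with probability $R^{-9}$. Put $y=Dc_{X'}$ and
$$L(y)=\{j\le M:|\langle y,d_j\rangle|\ge R^{-11}/\sqrt k\}.$$
By (2.1), $|L(y)|\le kR^{24}$.

For $j\in Y'$, the variable $W=\langle y,d_j\rangle$ has mean $\mu$ with $|\mu|\ge R^{-10}/(2\sqrt k)$. Since no edge joins $j$ to $X$, its independent summands, after centering, are bounded by $R^{-11}/\sqrt k\le|\mu|$. If $s^2$ is its variance, then
$$\mathbb EW^4\le8(\mu^4+3s^4+\mu^2s^2)\le24(\mathbb EW^2)^2.$$
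The Paley–Zygmund inequality gives $|W|\ge|\mu|/2$, and hence $j\in L(y)$, with probability at least $1/50$. Therefore $\mathbb E|Y\cap L(y)|\ge k/(200R^6)$, while $\mathbb E|X'|\le kR^{-9}$. For $R\ge400$, some outcome satisfies
$$|Y\cap L(y)|\ge kR^{-7}+R^2|X'|.\tag{3.6}$$
Fix such an outcome and delete $Y\cap L(y)$ from $Z$. Repeat as long as such a pair $X,Y$ exists, and let $S_2$ be the set of all deleted indices.

Since $|S_2|\le k$, (3.6) shows that there are at most $R^7$ rounds and that the sizes of the sets $X'$ sum to at most $k/R^2$. Each $X'$ is nonempty. The list of vectors $y$ is therefore described by at most $k/R^2$ triples, each consisting of an index, a coefficient, and a flag marking the end of a round. The number of lists is at most
$$\big(2M(2R^2+1)+1\big)^{k/R^2}\le2^k.$$
Given the list, $S_2$ lies in the union of the sets $L(y)$, which has at most $kR^{31}$ elements. Thus $S_2$ has at most $(2eR^{31})^k$ possible values.

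*Large components.* Let $S_3$ be the union of the components of the remaining set $Z$ that have more than $R$ vertices. There are at most $k/R$ of them. Choosing one vertex in each and applying Lemma 3.2(a) shows that $S_3$ has at most $R^{Ck}$ possible values.

Let $\mathcal V$ consist of the vectors $Dc_{S_1\cup S_2\cup S_3}$ obtained as $c$ varies. It contains $0$, and $|\mathcal V|\le R^{Ck}$. The restrictions of $c$ to the remaining components are clusters. They satisfy (3.3) because the deletion process has stopped. ∎

## 4. Cluster pursuit: Acquisition at bounded dynamic range

We keep $k$ and $R$ as in section 3. The signal is modeled as a sparse expansion plus an element of a known finite set $\mathcal W$. We count the rows of the sketch separately from the adaptive samples, because section 5 uses one sketch many times.

**Theorem 4.1.** *Let $\mathcal W\ni0$ be a finite set of vectors of norm at most $R$, and let $m\ge C(\log|\mathcal W|+k\log R)$. For $\|f\|\le R$, put*
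$$\Delta=\min\{\|f-w-Dc\|:\ w\in\mathcal W,\ \|c\|_0\le k,\ \|c\|\le R\}.$$
*There is an event $\mathcal E$ for the Gaussian sketch $A$, depending on $f$ and of probability at least $1-e^{-c_0m}$, such that for every $A\in\mathcal E$ the following hold.*

(a) *Given $A$ and $Af$, the algorithm below takes at most $Ck\log R$ further samples and returns a vector $g$ such that $A$ is accurate on $f-g$.*

(b) *With probability at least $0.9$ over the algorithm's own random choices, $\|f-g\|\le C(1+\Delta)$.*

**4.1. The algorithm.** Put $\mathcal W'=\mathcal W+\mathcal V$. For a vector $v$, define
$$\Pi(v)=\{i:|\langle d_i,v\rangle|\ge1/(R\sqrt k)\},$$
so that $|\Pi(v)|\le kR^2\|v\|^2$. In an admissible family,
$$|\langle h_I,v\rangle|\le1\quad\text{if the clusters indexed by $I$ avoid }\Pi(v).\tag{4.1}$$
Let $\mathcal K(v)$ be the set of vectors $w'+\sum_jDu'_j$, where $w'\in\mathcal W'$, the family $(u_j')$ is admissible, and each cluster meets $\Pi(v)\cup\Pi(w')$. Theorem 3.1 and Lemma 3.2(a) give
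$$|\mathcal K(v)|\le|\mathcal W|R^{Ck}\qquad(\|v\|\le3R).\tag{4.2}$$

Set $Q_\ell=R^{40\ell}$ and $b_\ell=Q_\ell^{-15}/k$. A cluster $u\in\mathcal U_\ell$ is *visible* if $|\langle Du,f\rangle|\ge b_\ell$. This can be checked with one sample.

The algorithm maintains an approximation $g$ and the known quantity $\rho=\|A(f-g)\|$. Given a threshold $\theta$, its candidates in class $\ell$ are
$$X_\ell=\{u\in\mathcal U_\ell:\ 2\langle ADu,A(f-g)\rangle\ge\tfrac32\|Du\|^2+\theta\ell\}.\tag{4.3}$$
It uses two operations.

*Refit.* While $\rho\ge10$ and some $g'\in\mathcal K(g)$ has $\|A(f-g')\|\le\rho/2$, do the following. Write $g'=w'+\sum_jDu_j'$ as in the definition of $\mathcal K(g)$. Sample $\langle d_i,f\rangle$ for the at most $k$ atoms in these clusters. Delete the clusters that avoid $\Pi(f)\cup\Pi(w')$, and replace $g$ by the resulting vector.

*Pass with parameter $x\ge1$.* For $\ell=1,2,4,\dots$ with $\ell\le\min(R,x)$, run the procedure of Lemma 2.2 on $(\langle Du,f\rangle)_{u\in X_\ell}$ with parameters $k,Q_\ell,b_\ell$. If it returns a visible cluster $u$, add $Du$ to $g$ and end the pass, which is then *successful*.

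Every linear functional of the vector searched in a pass is one sample of $f$. By Lemma 3.2(b) and (3.1), a search in class $\ell$ takes at most $C\ell\log R$ samples. We charge it $\ell$ *units*. The absolute constant $C_1\ge2$ below is fixed in the proof of Theorem 4.1, and $R_0$ and the constant in the bound on $m$ are chosen after it.

**Cluster pursuit algorithm.** Set $g=0$. For each *level* $\theta=R^4/k,\ R^4/(2k),\dots,1/k$:

1. Refit, and put $x=x_\theta=\rho^2/\theta$.
2. If the values of $x$ for this and all earlier levels sum to more than $C_1k$, return $g$.
3. If $x\ge1$, alternate passes with parameter $x$ and refits until this level has been charged at least $4x$ units.

Return $g$ after the last level.

**4.2. The event $\mathcal E$.** The approximations depend on $A$. We show that they nevertheless remain in a small family determined by $f$, so that a union bound applies.

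Round a minimizing $c$ toward zero to a lattice vector and apply Theorem 3.1. This gives a representation, which we fix,
$$f=w+\sum_jDu_j+e,\qquad w\in\mathcal W',\qquad\|e\|\le\eta:=1+\Delta,\tag{4.4}$$
with $(u_j)$ admissible. We call these the *true* clusters. From now on $h_I$ and $E_j$ refer to them.

For $u\in\mathcal U_\ell$, put $\omega_u=\min(1,\langle Du,f\rangle^2/b_\ell^2)$. By (3.5),
$$\sum_{u\in\mathcal U_\ell}\omega_u\le kQ_\ell^{31}.\tag{4.5}$$
In particular, at most $kQ_\ell^{31}$ clusters of class $\ell$ are visible.

Let $\mathcal G$ consist of all vectors $g_0+\sum_tDv_t$, where $g_0\in\mathcal K(f)$ and the $v_t$ are visible clusters, possibly repeated, whose classes sum to at most $C_1k$. Give a cluster of class $\ell$ the weight $q_u=R^{-1241\ell}$. The visible clusters have total weight at most $k$, so the number of these multisets is at most
$$R^{1241C_1k}\prod_{u\text{ visible}}(1-q_u)^{-1}\le R^{Ck}.$$
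Consequently $|\mathcal G|\le|\mathcal W|R^{Ck}$. Note that $\mathcal G$ contains $0$, and contains $Du$ for every visible $u$.

**Lemma 4.2.** *Fix $g$ and $\ell$. With probability at least $1-e^{-m/2}$, the following implication holds for all $\theta\ge1/k$ simultaneously. If $A$ is accurate on $f-g$ and $\rho^2\le C_1k\theta$, then $\sum_{u\in X_\ell}\omega_u\le kQ_\ell$.*

*Proof.* Put $r=f-g$. We may assume $r\ne0$, since otherwise $X_\ell$ is empty. Let $v_u$ be the component of $Du$ orthogonal to $r$. Let $\xi$ be the projection of $A^TAr/\|Ar\|$ onto $r^\perp$. The restriction of $A$ to $r^\perp$ is independent of $Ar$, so $\xi$ is centered Gaussian on $r^\perp$ with covariance $I/m$. Also,
$$\langle ADu,Ar\rangle=\langle Du,r\rangle\frac{\rho^2}{\|r\|^2}+\rho\langle v_u,\xi\rangle.\tag{4.6}$$
With $a=\frac12\sqrt{\ell/(C_1k)}$, define
$$F(\xi)^2=\sum_{u\in\mathcal U_\ell}\omega_u\big(\langle v_u,\xi\rangle-a\|v_u\|\big)_+^2.$$
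By (3.5), $F$ is Lipschitz on $r^\perp$ with constant $\Lambda=(R^{34\ell}/k)^{1/2}$. A standard normal variable $Z$ satisfies $\mathbb E(Z-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence (3.2) and (4.5) give
$$\mathbb EF^2\le\frac{Q_\ell^{31}R^5}{m}\exp\Big(-\frac{\ell m}{8C_1k}\Big)\le\Lambda^2$$
when $m\ge Ck\log R$. By Gaussian concentration, $F\le2\Lambda$ with probability at least $1-e^{-m/2}$.

Assume this bound and the hypotheses of the implication. Then $\|r\|^2\le2C_1k\theta$. By (3.5), at most $128C_1kR^{34\ell}$ clusters of class $\ell$ have $|\langle Du,r\rangle|>\theta/8$. For any other member of $X_\ell$, (4.3) and (4.6) give
$$\rho\langle v_u,\xi\rangle\ge\tfrac34\|v_u\|^2+\tfrac14\theta\ell\ge\tfrac12\|v_u\|\sqrt{\theta\ell}+\tfrac18\theta.$$
Hence $\langle v_u,\xi\rangle-a\|v_u\|\ge1/(8k\sqrt{C_1})$. The weights $\omega_u$ of these members sum to at most $64C_1k^2F^2\le256C_1kR^{34\ell}$. The two contributions total at most $kQ_\ell$ when $R\ge R_0$. ∎

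Define $\mathcal E$ by the following conditions.

- $A$ is accurate on $\{f,g,h_I\}$ for all $g\in\mathcal G$ and all sets $I$ of true clusters.
- $A$ is accurate on $f-g'$ for all $g'\in\mathcal K(g)$, where $g\in\mathcal G$ and $\|g\|\le3R$.
- The implication of Lemma 4.2 holds for all $g\in\mathcal G$ and all $\ell$.

By (4.2), there are at most $|\mathcal W|^2R^{Ck}$ conditions. Hence $\mathbb P(\mathcal E)\ge1-e^{-c_0m}$. In the next subsection we fix $A\in\mathcal E$.

**4.3. Analysis of the algorithm.**

**Lemma 4.3.** *Throughout the algorithm, $g\in\mathcal G$, $\|g\|\le3R$, and $\rho$ does not increase. Adding a cluster of class $\ell$ lowers $\rho^2$ by at least $\theta\ell$. The algorithm takes at most $Ck\log R$ samples.*

*Proof.* We argue by induction. If $g\in\mathcal G$ and $\rho\le\|Af\|$, then accuracy gives $\|f-g\|\le2R$, so $\|g\|\le3R$.

In a refit step, write $g'=w'+h''+h'$, where $h'$ is the deleted part. The new vector $g''=w'+h''$ belongs to $\mathcal K(f)\subset\mathcal G$. By (3.3) and (4.1),
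$$\|f-g''\|^2=\|f-g'\|^2+2\langle f-w'-h'',h'\rangle-\|h'\|^2\le\|f-g'\|^2+6.$$
The new value of $\rho^2$ is thus at most $1.01(\rho^2/3.96+6)\le\rho^2/2$. It follows that there are at most $\log(2R^2)$ refit steps in the whole run.

If $u\in X_\ell$ and $A$ is accurate on $Du$, then (4.3) gives
$$0\le\|A(f-g-Du)\|^2\le\rho^2-\theta\ell.\tag{4.7}$$
This applies to every added cluster. The classes added at one level therefore sum to at most $x_\theta$, and those added at all levels sum to at most $C_1k$. So $g$ remains in $\mathcal G$.

A pass costs at most $2\min(R,x)$ units, and hence a level costs at most $6x$ units. Adding the cost of the refits gives the sample bound. ∎

Call the state after a refit *unsettled* if, for some $\ell$, at least $k/R^6$ true clusters lie in $X_\ell$ and satisfy $|\langle Du_j,f\rangle|\ge1/k$. Otherwise call it *settled*. Put
$$\Phi(\theta)=\sum_{j:\ E_j<16\theta|u_j|}E_j,$$
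and note that $\Phi(\theta)\le16\theta k$.

**Lemma 4.4.** *After any refit, $\rho^2\le C(\sum_jE_j+\eta^2)$. In a settled state at level $\theta$,*
$$\rho^2\le C(\Phi(\theta)+\eta^2).\tag{4.8}$$
*These constants do not depend on $C_1$.*

*Proof.* Put $r=f-g$, and let $J$ index the true clusters that avoid $\Pi(g)\cup\Pi(w)$. Then $g'=w+h_{J^c}$ lies in $\mathcal K(g)$, and $f-g'=h_J+e$. Since the refit has ended, either $\|r\|\le11$ or $\|r\|\le3\|h_J+e\|$. By (3.4) and $\eta\ge1$,
$$\|r\|^2\le18E(J)+C\eta^2.\tag{4.9}$$
This proves the first assertion.

For $I\subset J$, (3.3), (4.1), and (4.4) give
$$\langle h_I,f\rangle\ge\|h_I\|^2-\eta\|h_I\|-2,\qquad|\langle h_I,g\rangle|\le1.\tag{4.10}$$
Using accuracy and then (3.4), we obtain
$$\begin{aligned}\langle Ah_I,Ar\rangle&\ge\|h_I\|^2-(\eta+\|r\|/100)\|h_I\|-3\\&\ge\tfrac78E(I)-4\cdot10^{-4}\|r\|^2-C\eta^2.\end{aligned}\tag{4.11}$$
Divide $J$ into four parts, assigning each index to the first part that applies.

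1. The indices with $E_j<16\theta|u_j|$ have total energy at most $\Phi(\theta)$.
2. Suppose $u_j\notin X_\ell$, where $\ell$ is its class. Since $\theta\ell\le2\theta|u_j|\le E_j/8$, (4.3) gives $\langle ADu_j,Ar\rangle\le\frac{13}{16}E_j$. Summing and comparing with (4.11), the total energy of this part is at most $64\cdot10^{-4}\|r\|^2+C\eta^2$.
3. The set $I$ of remaining indices with $|\langle Du_j,f\rangle|<1/k$ satisfies $\langle h_I,f\rangle\le1$. By (4.10) and (3.4), $E(I)\le C\eta^2$.
4. In a settled state at most $(1+\log R)k/R^6$ indices remain. By (3.2), their total energy is at most 1.

Insert these bounds in (4.9). Since $18\cdot64\cdot10^{-4}<1/2$, the term in $\|r\|^2$ can be absorbed, and (4.8) follows. ∎

*Proof of Theorem 4.1.* Lemma 4.3 gives (a).

For (b), consider an unsettled state and a class $\ell$ that witnesses it. The sketch is accurate on every true cluster, so (4.7) gives $\ell\le\rho^2/\theta\le x$. In particular, a level with $x<1$ starts in a settled state. During step 3, both hypotheses of Lemma 2.2 hold for class $\ell$. The first follows from Lemma 4.2. The second holds because $b_\ell Q_\ell^{15}=1/k$ and $k/R^6\ge k/Q_\ell$. Thus a pass from an unsettled state fails with conditional probability at most $5R^{-40}$.

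Call a level *bad* if step 3 is executed and all its passes start from unsettled states. A pass that succeeds in class $\ell$ costs less than $2\ell$ units, so the successful passes of a level cost less than $2x$ in total. The failed passes therefore cost more than $2x$, and there are more than $x/R$ of them. On the other hand, a level has at most $5x$ passes. Given the history at its start, the expected number of failed passes from unsettled states is at most $25xR^{-40}$. By Markov's inequality, the level is bad with probability at most $25R^{-39}$. There are $1+4\log R$ levels, so with probability at least $0.9$ none is bad.

Assume this. Every completed level then contains a settled state. Since $\rho$ does not increase, (4.8) holds at the end of that level. Hence every level that is reached satisfies
$$x_\theta\le C(\Phi(2\theta)+\eta^2)/\theta.$$
For the first level this follows from the first assertion of Lemma 4.4, since there $\Phi(2\theta)=\sum_jE_j$ by (3.2). Summing geometric series gives
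$$\sum_\theta\frac{\Phi(2\theta)}\theta=\sum_jE_j\sum_{\theta>E_j/(32|u_j|)}\frac1\theta\le64\sum_j|u_j|\le64k,\qquad\sum_{\theta\ge\eta^2/k}\frac{\eta^2}\theta\le2k.$$
We can therefore fix $C_1$ so that step 2 never stops the algorithm at a level $\theta\ge\eta^2/k$.

Since $1\le\eta\le R+1$, some level satisfies $\eta^2/k\le\theta<2\eta^2/k$. At its end, (4.8) and $\Phi(\theta)\le16\theta k$ give $\rho^2\le C\eta^2$. This bound persists to the end of the run, and accuracy yields (b). ∎

**4.4. Expansions with bounded coefficients.** The next two results need no stability assumption.

**Corollary 4.5.** *Let a finite set $\mathcal W$ and parameters $k\ge1$, $R\ge2$, $\varepsilon>0$ be given. Suppose that $f=w+Dc+e$, with $w\in\mathcal W$, $\|c\|_0\le k$, $\|D\|\|c\|\le R\varepsilon$, and $\|e\|\le\varepsilon$. Then*
$$C(\log|\mathcal W|+k\log R+k\log\log M)$$
*adaptive samples give $\hat f$ with $\|f-\hat f\|\le C\varepsilon$ with probability at least $2/3$.*

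*Proof.* Scale so that $\|D\|=\varepsilon=1$. A sketch with $C(1+\log|\mathcal W|)$ rows is accurate on every $f-w'$, $w'\in\mathcal W$, with probability at least $0.9$. The element $w_0$ with least sketched residual then satisfies $\|f-w_0\|\le3R$ and $\|w-w_0\|\le5R$.

Apply Theorem 4.1 with a fresh sketch to $f-w_0$ and the set of differences $w'-w_0$ of norm at most $5R$. Use as its parameter the least power of two above $\max(5R,R_0,\log M)$. Then $\Delta\le1$. The run is stopped if it exceeds its sample bound, which happens only outside $\mathcal E$. ∎

**Corollary 4.6.** *Let $0<p<2$ and $1\le k\le M$. If $f=Dc$ with $\|c\|_p\le1$, then $C_pk\log\log M$ adaptive samples give error at most $C\|D\|k^{1/2-1/p}$ with probability at least $2/3$.*

*Proof.* Take $\|D\|=1$, $\varepsilon=k^{1/2-1/p}$, and $j=\lfloor k/\log M\rfloor$. Removing the $t$ largest entries of $c$ leaves norm at most $(t+1)^{1/2-1/p}$. Thus the entries of ranks $j+1,\dots,k$ have norm at most $(\log M)^{1/p-1/2}\varepsilon$, and the later entries have norm at most $\varepsilon$.

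For the first $j$ entries, let $\mathcal W$ be the image under $D$ of an $\varepsilon$-net of the $j$-sparse vectors in the unit ball. Then $\log|\mathcal W|\le j\log(3M/\varepsilon)\le C_pk$. Apply Corollary 4.5 with tolerance $2\varepsilon$. ∎

## 5. Instance optimal acquisition

We now prove the main result.

**Theorem 5.1.** *For every dictionary $D$ of $M\ge4$ atoms, every $1\le k\le M$, and every $\kappa\ge2$, there is a randomized adaptive algorithm that takes at most*
$$Ck(\log\kappa+\log\log M)$$
*exact linear samples and has the following property. For each $f\in\mathbb R^N$, with probability at least $2/3$, it returns a $\kappa$-stable set $U$ with $|U|\le k$ together with $P_Uf$, and*
$$\|f-P_Uf\|\le C\sigma_{k,\kappa}(f).$$

*Remark.* The failure probability can be reduced to $\delta$ by making $O(\log(1/\delta))$ independent runs and keeping the projection of largest norm.

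The proof applies Theorem 4.1 in successive windows of accuracy. The possible explanations of the part of $f$ already resolved go into $\mathcal W$, and one sketch distinguishes among them in all windows. New samples are spent only on the coefficients in the current window.

Let $K$ be the least power of two above $\max(\kappa,\log M,K_0)$, where $K_0$ is a large absolute constant. Let $\mathcal S$ be the family of $\kappa$-stable sets of size at most $k$. It contains $\emptyset$ and is closed under taking subsets. Write $\delta_U(v)=\|v-P_Uv\|$. A set $U\in\mathcal S$ is *reduced for $v$* if
$$\|(P_U-P_T)v\|>\delta_U(v)/K\quad\text{for all }T\subset U\text{ with }|U\setminus T|>k/K.$$

**Lemma 5.2.** *For every $v$, at most $K^{Ck}$ sets are reduced for $v$.*

*Proof.* Grow a random set from $T=\emptyset$. If $r=v-P_Tv\ne0$, add the index $j$ with probability $\langle d_j,r\rangle^2/\|r\|^2$. With the remaining probability, or if $r=0$, stop. This is well defined by (2.1), and no index is added twice.

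Suppose $U$ is reduced, $T\subset U$, and $|U\setminus T|>k/K$. Then $P_Ur=(P_U-P_T)v\ne0$ and $\|r\|^2\le(1+K^2)\|P_Ur\|^2$. Stability gives
$$\sum_{j\in U}\langle d_j,r\rangle^2\ge K^{-2}\|P_Ur\|^2\ge K^{-5}\|r\|^2.$$
Fix a size $q\le k$ and put $t=\max(0,q-\lfloor k/K\rfloor)$. For each reduced $U$ of size $q$, the process makes $t$ steps inside $U$ with probability at least $K^{-5k}$. A given set of size $t$ lies in at most $M^{k/K}\le2^k$ sets of size $q$. Hence there are at most $(2K^5)^k$ reduced sets of size $q$. ∎

**Lemma 5.3.** *Let $S\in\mathcal S$, $t>0$, and $\delta_S(g)\le t$. Let $U$ minimize $\delta_U(g)^2+t^2|U|/k$ over $U\subset S$. Then for every $v$ with $\|v-g\|\le t/K$, the set $U$ is reduced for $v$ and $\delta_U(v)\le2t$.*

*Proof.* Comparison with $S$ gives $\delta_U(g)\le\sqrt2\,t$, so $\delta_U(v)\le2t$. If $T\subset U$ and $|U\setminus T|>k/K$, comparison with $T$ gives $\|(P_U-P_T)g\|^2>t^2/K$. Since $P_U-P_T$ is an orthogonal projection,
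$$\|(P_U-P_T)v\|>t/\sqrt K-t/K>2t/K\ge\delta_U(v)/K.\qquad∎$$

**Windowed acquisition algorithm.** Fix an orthonormal basis of each $V_U$. Sample $Af$, where $A$ is a Gaussian sketch with $m=Ck\log K$ rows. Start with $U=\emptyset$.

1. Let $\tilde g$ minimize $\|A(f-\tilde g)\|$ over $V_U$. If the minimum is zero, return $U$ and $\tilde g$. Otherwise choose $\tau\in2^{\mathbb Z}$ with $\tau/8<\|A(f-\tilde g)\|\le\tau/4$. Round the coordinates of $\tilde g$ to the nearest multiples of $\tau/\sqrt k$, obtaining $g$. Call $(g,\tau)$ the current *stage*.
2. Put $\varepsilon=\tau/K^4$ and $R=K^7$. For each set $U'$ reduced for $g$, take an $\varepsilon$-net of size at most $(3R)^k$ inside
$$\{v-g:\ v\in V_{U'},\ \|v-g\|\le K^3\tau\}.$$
Let $\mathcal W(g,\tau)$ consist of $0$ and these nets, chosen by a fixed rule.
3. Make *attempts* with $s=0$ and then with $s=\min(2^i,k)$, $i=0,1,2,\dots$. Each attempt produces a *candidate* $g_1$.
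   - (a) For $s=0$, let $g_1$ minimize $\|A(f-g_1)\|$ over $g+\mathcal W(g,\tau)$. This takes no samples.
   - (b) For $s\ge1$, run cluster pursuit on $(f-g)/\varepsilon$ with sparsity $s$, parameter $R$, set $\mathcal W(g,\tau)/\varepsilon$, the same sketch $A$, and fresh random choices. If it returns $y$, put $g_1=g+\varepsilon y$.
4. *Accept* the first candidate for which $\|A(f-g_1)\|\le K\varepsilon/2$ and some $S'\in\mathcal S$ has $\delta_{S'}(g_1)\le K^2\varepsilon$. Compute a new $U\subset S'$ by Lemma 5.3, applied to $g_1$ with $t=K^2\varepsilon$, and return to step 1.

Stop when the attempts have used $C_3k\log K$ samples, where $C_3$ is fixed below. Let $\hat g$ be the candidate with least sketched residual. Choose $U\in\mathcal S$ minimizing $\delta_U(\hat g)$, sample $\langle d_i,f\rangle$ for $i\in U$, and return $U$ and $P_Uf$.

*Proof of Theorem 5.1.* Write $\sigma=\sigma_{k,\kappa}(f)$. Let $S$ attain this minimum, and let $P_Sf=Dc$ with $c$ supported on $S$.

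*One sketch serves all stages.* Let $\mathcal Z$ be the set of pairs $(g,\tau)$ such that, for some $U$ reduced for $f$:

- $\tau\in2^{\mathbb Z}\cap[3\delta_U(f),9\delta_U(f)]$;
- $g\in V_U$ has coordinates in $(\tau/\sqrt k)\mathbb Z$, and $\|f-g\|\le\tau$.

Each $U$ allows at most two values of $\tau$. A ball of radius $\sqrt k$ in dimension at most $k$ contains at most $C^k$ integer points. Lemma 5.2 therefore gives $|\mathcal Z|\le K^{Ck}$, and also $|\mathcal W(g,\tau)|\le K^{Ck}$. None of these sets depends on $A$. By a union bound, with probability at least $0.9$ all of the following hold:

- $A$ is accurate on $V_U+\operatorname{span}\{f\}$ for each $U$ reduced for $f$;
- $A$ is accurate on $f-g-w$ for each $(g,\tau)\in\mathcal Z$ and $w\in\mathcal W(g,\tau)$;
- the event of Theorem 4.1 holds for the call in step 3(b), for each $(g,\tau)\in\mathcal Z$ and $1\le s\le k$.

Fix such an $A$. Suppose that step 1 begins with $U$ reduced for $f$, as it does initially. If the minimum is zero, then $f=\tilde g\in V_U$ and the output is exact. Otherwise accuracy gives $\tau/9\le\delta_U(f)\le\tau/3$ and $\|f-g\|\le\tau/3+\tau/2$, so the stage lies in $\mathcal Z$.

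The sketch is then accurate on $f-g_1$ for every candidate of this stage. In particular, an accepted candidate satisfies $\|f-g_1\|\le K\varepsilon$. By Lemma 5.3, the new $U$ is reduced for $f$ and $\delta_U(f)\le2\tau/K^2$. By induction all stages lie in $\mathcal Z$, and consecutive scales satisfy
$$\tau'\le18\tau/K^2\le\tau/K.\tag{5.1}$$
There are thus at most $K^{Ck}$ stages. To ensure termination for other sketches, we abort the run if this bound is exceeded.

*The sparsity needed at one stage.* Let $\nu(t)$ be the least number of entries of $c$ whose removal leaves norm at most $t$. Put
$$s(\tau)=\nu(\tau/K^4)-\nu(K^3\tau).$$
We claim that at any stage $(g,\tau)$ there are $w\in\mathcal W(g,\tau)$ and $c'$ with
$$\|c'\|_0\le s(\tau),\qquad\|c'\|\le R\varepsilon,\qquad\|f-g-w-Dc'\|\le\sigma+2\varepsilon.\tag{5.2}$$

Indeed, $\sigma\le\delta_U(f)\le\tau$. Apply Lemma 5.3 to $S$ and $f$ with $t=K\tau$. Since $\|g-f\|\le\tau$, it gives $S_1\subset S$ that is reduced for $g$ and has $\delta_{S_1}(f)\le2K\tau$. The vector $P_Sf-P_{S_1}f$ has coefficients $c_i$ on $S\setminus S_1$, so stability yields
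$$\|c_{S\setminus S_1}\|\le\kappa\|P_Sf-P_{S_1}f\|\le2K^2\tau.$$
Therefore $\|Dc_{S_1}-g\|\le2K^2\tau+\sigma+\tau\le K^3\tau$, and some $w\in\mathcal W(g,\tau)$ is within $\varepsilon$ of $Dc_{S_1}-g$.

Let $T$ index the $\nu(\varepsilon)$ largest entries of $c$. Then $\|c-c_{T\cap S_1}\|\le\varepsilon+2K^2\tau\le K^3\tau$, so $|T\cap S_1|\ge\nu(K^3\tau)$. The vector $c'=c_{T\setminus S_1}$ satisfies (5.2).

*The total cost.* By (5.2) and Theorem 4.1, an attempt with $s\ge s(\tau)$ gives
$$\|f-g_1\|\le C_2(\sigma+\varepsilon)\tag{5.3}$$
with conditional probability at least $0.9$, where $C_2$ is absolute. If $s=s(\tau)=0$, this holds with certainty.

Call a candidate *good* if $\|f-g_1\|\le2C_2\sigma$. If $\sigma\ge\varepsilon$, a candidate satisfying (5.3) is good. If $\sigma<\varepsilon$ and $K_0$ is large, it is accepted, since $S'=S$ passes the test in step 4.

The cost bounds of successive attempts with $s\ge1$ at most double. Once $s\ge s(\tau)$, each attempt yields a good or accepted candidate with probability at least $0.9$. The expected number of samples spent at a stage until this happens is therefore at most $Cs(\tau)\log K$.

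Let $\tau_1,\tau_2,\dots$ be the scales visited. By (5.1), $K^3\tau_{i+7}\le\tau_i/K^4$. The function $\nu$ is nonincreasing with values in $[0,k]$, so the numbers $s(\tau_i)$ sum to at most $k$ along each residue class of $i$ modulo 7. On every run, then,
$$\sum_is(\tau_i)\le7k.$$
Since the number of stages is bounded, a run without the sample limit almost surely reaches an exact output or a good candidate. It does so after an expected number of at most $Ck\log K$ samples. By Markov's inequality, for large $C_3$ this happens within the limit with probability at least $0.9$.

If a good candidate has appeared, accuracy gives $\|f-\hat g\|\le3C_2\sigma$. The final set then satisfies
$$\delta_U(f)\le\delta_S(\hat g)+\|f-\hat g\|\le\sigma+2\|f-\hat g\|\le C\sigma.$$
The overall success probability is at least $0.8$, and the number of samples is at most $m+C_3k\log K+k$. ∎

**Corollary 5.4.** *Suppose that $D$ is a union of $B\ge2$ orthonormal bases of $\mathbb R^N$, where $N\ge4$ and $k\le N$. Then $Ck(\log B+\log\log N)$ adaptive samples give, with probability at least $2/3$, a $k$-term approximation whose error is within an absolute constant of the best error from any $k$ mutually orthogonal atoms of $D$.*

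*Proof.* Here $M=BN$ and $\|D\|^2=B$, so every orthonormal set of atoms is $\sqrt B$-stable. Apply Theorem 5.1. ∎

The standard dyadic wavelet packet and local cosine libraries [6] have one orthonormal basis for each of $O(\log N)$ levels. Every basis in such a library is assembled from the atoms of these levels. Corollary 5.4 thus gives the best-basis $k$-term error, up to a constant, with $O(k\log\log N)$ samples. The same bound holds for the union of any fixed number of such libraries.

## 6. Necessity of the logarithm of the condition number

**Theorem 6.1.** *For every $C_*\ge1$ there are $c_*>0$ and $\kappa_0$ with the following property. If $k\ge2$, $\kappa\ge\kappa_0$, and $N\ge k\kappa^3$, then there is a union $D$ of two orthonormal bases of $\mathbb R^N$ such that any randomized adaptive algorithm achieving*
$$\|f-\hat f\|\le C_*\sigma_{k,\kappa}(f)$$
*with probability at least $1/2$ for every $f$ needs at least $c_*k\log\kappa$ samples.*

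*Remark.* When $N/k$ is large, we may take $\kappa=(N/k)^{1/3}$. The bound then has order $k\log(N/k)$, which nonadaptive sampling attains. Without a restriction such as stability, adaptivity can therefore fail to give any gain in order, even for two bases.

*Proof.* Put $\alpha=1/(50C_*)$ and $d=\lfloor2\log\kappa/\log(3/\alpha)\rfloor$. For large $\kappa_0$ we have $2\le d\le\kappa$. Choose an $\alpha$-net of the unit sphere of $\mathbb R^d$ with $B$ points, where $2\le B\le(3/\alpha)^d\le\kappa^2$. Complete each point to an orthonormal basis. Let $\Psi$ be the $d\times dB$ matrix whose columns are all these vectors divided by $\sqrt B$.

Then $\Psi\Psi^T=I$, so $P=\Psi^T\Psi$ is an orthogonal projection of rank $d$ with diagonal entries $1/B$. The directions of the vectors $Pe_i$ contain an $\alpha$-net of the unit sphere of the range of $P$.

Consider the orthonormal bases $(e_i)$ and $(e_i')$ of $\mathbb R^{dB}$, where $e_i'=(I-2P)e_i$. The span of $e_i$ and $e_i'$ contains $Pe_i$, and their Gram matrix has smallest eigenvalue $2/B$. The union of the two bases has squared operator norm 2, so each such pair is $\kappa$-stable.

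Take the orthogonal sum of $\lfloor k/2\rfloor$ copies of this construction, and extend both bases to $\mathbb R^N$. Let $H$ be the sum of the ranges of the projections, with dimension $q=\lfloor k/2\rfloor d$. Choosing one pair in each copy shows that
$$\sigma_{k,\kappa}(f)\le\alpha\|f\|\qquad(f\in H).$$

We finish with the usual average-case argument. Let $f$ be standard Gaussian on $H$, and fix the random choices of an algorithm that takes at most $q/2$ samples. Given the answers, $f$ is a translate of a standard Gaussian vector on a subspace of dimension $q'\ge q/2$. Anderson's inequality and the chi-squared lower tail bound give
$$\mathbb P\big(\|f-\hat f\|^2\le q/200\ \big|\ \text{answers}\big)\le\mathbb P(\chi^2_{q'}\le q'/100)\le(e/100)^{q'/2}<0.17.$$
Also $\|f\|^2\le9q$ except with probability $1/9$, and in that case $C_*^2\alpha^2\|f\|^2<q/200$. The average success probability is thus less than $0.17+1/9<1/2$. Hence more than $q/2\ge c_*k\log\kappa$ samples are needed. ∎

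## 7. Conclusions

For exact linear samples, the benefit of adaptivity extends from orthonormal bases to stable expansions in any finite dictionary. Redundancy and cancellation together cost $O(\log\kappa)$ samples per term, and this cost cannot be avoided in general. For the standard best-basis libraries, the resulting bound is $O(k\log\log N)$.

Three questions are not settled here. Our algorithms enumerate exponentially large sets and have large constants, so they establish a sample bound rather than a fast acquisition method. We do not show that the term $k\log\log M$ is necessary for growing $k$. Finally, although the signal may be arbitrary, the samples are exact, and the finite accuracy of a micromirror device, raised in [3], requires a separate analysis.
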